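# Difference-of-Convex Learning: The Exact Sparsity Threshold for Optimality and the Supports of Stationary Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the minimization of a convex loss plus a difference-of-convex (dc) sparsity function of $m$ variables. For a strongly convex loss, Ahn, Pang, and Xin proved that every d(irectional)-stationary solution is either sparse or a (restricted) global minimizer. Their sparsity threshold is quadratic in the condition number of the loss. We determine the best possible threshold for every value of the penalty parameter and of the model constants. It grows at most linearly with the condition number, and it remains valid when the loss is strongly convex only on small coordinate subspaces. We also locate the stationary solutions: their supports belong to a computable list of $O(m^K)$ sets, where the exponent $K$ is optimal and depends on neither the loss nor the penalty parameter. For the $\ell_1-\ell_2$ function we find the exact threshold separately and show that global minimization is fixed-parameter tractable, with a matching lower bound under the exponential time hypothesis when the condition number is bounded.

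**Key words.** sparse learning, dc programming, directional stationarity, global optimality, support enumeration

**AMS subject classifications.** 90C26, 90C60, 62J07

## 1. Introduction.

Nonconvex sparsity functions are used in regression and signal recovery to reduce the bias of the $\ell_1$-norm. Many are a weighted $\ell_1$-norm minus a convex function $h$; a prominent example is $\|w\|_1-\|w\|_2$ [20]. Algorithms for the resulting dc programs compute stationary solutions, such as the d-stationary solutions of [16]. It is therefore important to know when such a solution is optimal and where its competitors can lie.

Ahn, Pang, and Xin [2] addressed the first question for a general class of such programs. Let $\gamma$ be the penalty parameter and $\xi_k$ the weights of the $\ell_1$-norm. Suppose that the loss $\ell$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Suppose also that the pieces of $h$ have slope at most $\zeta$ and curvature at most $H+2\beta/\|w\|_2$, where $\gamma H<\mu$. Put

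$$\kappa=\frac L\mu,\qquad \rho=\frac{\|\nabla\ell(0)\|_2}{\gamma},\qquad A=\zeta+\rho,\qquad \tau=\frac{2\beta\mu}{\mu-\gamma H}.$$

With the best choice of its free constant, their main result [2, Theorem 3.2] says that a d-stationary solution $w^*$ either is a global minimizer among the vectors that share a piece of $h$ with it, or satisfies

$$\xi_{\min}^2\,\|w^*\|_0\le 4\max\{A,\kappa\tau\}^2. \tag{1}$$

Related work has mostly pursued other properties of stationary solutions. Ahn [1] studied their distance from a reference vector and the recovery of its support. Yagishita and Gotoh [19] established exact penalization at d-stationary solutions for the trimmed $\ell_1$-norm. Conditions for uniqueness or global optimality are given in [12, 22] for separable penalties and in [4] for quadratic envelopes. For LASSO-type problems, support bounds that are linear in a restricted condition number are well known [3, 6, 8, 21]. For the $\ell_1-\ell_2$ function, Ouyang and Yates [15] proved that global minimization is NP-hard. Hu, Wang, and Yang [7] obtained recovery bounds and algorithms that approach the true signal up to a tolerance. To our knowledge, neither the optimal form of (1) nor the dependence on $m$ of the number of stationary supports has been determined.

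Our contributions are as follows. First, we replace (1) by

$$\sum_{k:\,w_k^*\ne0}\xi_k^2\ \le\ A^2+\max_{0\le t\le\tau}\Big\{\big[(\kappa-1)A-(\kappa+1)\xi_{\min}\big]t-\kappa t^2\Big\}. \tag{2}$$

The right side is at most $A^2+(\kappa-1)A\tau$. The result extends to every $\gamma>0$, and the threshold is exact. Second, we need strong convexity only on small coordinate subspaces, which admits underdetermined regression. Optimality is still asserted against vectors of arbitrary support.

Third, we strengthen the sparse alternative from a statement about cardinality to one about location. A bound of $s$ on the cardinality leaves on the order of $m^s$ possible supports. We reduce the exponent to $K=\lfloor\zeta^2/\xi_{\min}^2\rfloor$, which is optimal. Unrestricted global minimization thereby reduces to $O(m^K)$ problems whose dimension does not depend on $m$. For the $\ell_1-\ell_2$ function, $K=1$. Table 1 summarizes the comparison.

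*Table 1. Comparison for unit weights.*

| | Theorem 3.2 of [2] | This paper |
|---|---|---|
| Strong convexity | on the feasible set | on sparse vectors |
| Penalty parameter | $\gamma H\le\mu$ is necessary | any $\gamma>0$ |
| Threshold | $4\max\{A,\kappa\tau\}^2$ | (2), exact |
| Number of supports | not addressed | $O(m^K)$, optimal exponent |
| Threshold for $\ell_1-\ell_2$, $\kappa=100$, $\rho=10$ | 160,000 | 990, attained |

## 2. The dc program and its stationary solutions.

We study the problem

$$\underset{w\in\mathcal W}{\text{minimize}}\ Z_\gamma(w)\triangleq\ell(w)+\gamma\,[g(w)-h(w)],\qquad g(w)\triangleq\sum_{k=1}^m\xi_k|w_k|,\quad h\triangleq\max_{i\in\mathcal I}h_i, \tag{3}$$

where $\gamma$ and all $\xi_k$ are positive. The following assumption is in force throughout.

**(A$_0$)** The set $\mathcal W$ is a product of nondegenerate closed intervals $W_k$, each containing zero. The loss $\ell$ is convex and continuously differentiable on $\mathcal W$. Each $h_i:\mathbb R^m\to\mathbb R$ is convex. The set $\mathcal I$ may be infinite, but the maximum in (3) is attained.

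The feasible sets of [2] have this form. Indeed, assumption (B) there allows each nonzero coordinate of each feasible point to be perturbed in both directions. In a closed convex set, such a coordinate can then move along its whole closed half-line. The set is therefore a product of copies of $\mathbb R$, $\mathbb R_\pm$, and $\{0\}$, and the last factors can be deleted.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. For an index set $J$, the vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere, and $\mathcal W_J\triangleq\{w\in\mathcal W:\operatorname{supp}w\subseteq J\}$. Where $h_i$ is not differentiable, $\nabla h_i(w)$ denotes a fixed subgradient.

A vector $w^*\in\mathcal W$ is *d-stationary* if $Z_\gamma'(w^*;w-w^*)\ge0$ for all $w\in\mathcal W$. Define

$$\mathcal A(w)\triangleq\{i:h_i(w)=h(w)\},\qquad Z^i\triangleq\ell+\gamma(g-h_i),\qquad F_v(w)\triangleq\ell(w)+\gamma\,[g(w)-v^Tw].$$

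We call $w^*$ a *restricted global minimizer* if it minimizes $Z^i$ on $\mathcal W$ for every $i\in\mathcal A(w^*)$. This is the conclusion sought in [2]. It implies that $Z_\gamma(w^*)\le Z_\gamma(w)$ whenever $w\in\mathcal W$ and $\mathcal A(w)\cap\mathcal A(w^*)\neq\emptyset$. If there is only one piece, it is global optimality.

We use three elementary facts about the convex functions $F_v$. First, as in [2, Proposition 2.1],

$$w^*\text{ is d-stationary},\ \ i\in\mathcal A(w^*),\ \ v=\nabla h_i(w^*)\quad\Longrightarrow\quad w^*\in\operatorname*{argmin}_{\mathcal W}F_v. \tag{4}$$

This holds because $v\in\partial h(w^*)$, so that $F_v'(w^*;\cdot)\ge Z_\gamma'(w^*;\cdot)$. Second, convexity of $h_i$ gives

$$Z^i(w')-Z^i(w)\le F_v(w')-F_v(w)\qquad\text{for }v=\nabla h_i(w). \tag{5}$$

Third, a vector $w\in\mathcal W_J$ minimizes $F_v$ on $\mathcal W_J$ if and only if

$$v_k-\gamma^{-1}\partial_k\ell(w)\ \in\ \xi_k\,\partial|\cdot|(w_k)+\mathcal N_{W_k}(w_k)\qquad\forall\,k\in J, \tag{6}$$

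where $\mathcal N$ denotes the normal cone.

## 3. Optimality and sparsity of stationary solutions.

### 3.1. Plan of the argument.

It is shown in [2] that a stationary solution of large norm is a restricted global minimizer. The task is then to bound the support of a solution of small norm. The Lipschitz estimate used for this purpose in [2] ignores the direction in which $\nabla\ell$ changes. Retaining that direction gives the exact bound. To dispense with global strong convexity, we use (5) to replace an arbitrary competitor by a sparse one that is at least as good.

### 3.2. Assumptions and constants.

The assumption on the loss has an integer order $n$.

**(A$_\ell^n$)** There are constants $0<\mu\le L$ such that, whenever $|J|\le n$ and $w,w'\in\mathcal W_J$,

$$\frac\mu2\|w-w'\|^2\le\ell(w)-\ell(w')-\nabla\ell(w')^T(w-w')\le\frac L2\|w-w'\|^2 .$$

**(A$_h^{\rm B}$)** $\|\nabla h_i(w)\|\le\zeta$ for all $i$ and all $w\in\mathcal W$.

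**(A$_h^{\rm L}$)** There are constants $H,\beta\ge0$ such that, for all $i$ and all $w,w'\in\mathcal W$ with $w'\ne0$,

$$h_i(w)-h_i(w')-\nabla h_i(w')^T(w-w')\le\Big(\frac H2+\frac\beta{\|w'\|}\Big)\|w-w'\|^2 .$$

The last two assumptions come from [2], where $\mu,L,H$ are written $\lambda^\ell_{\min},\mathrm{Lip}_{\nabla\ell},\mathrm{Lip}_{\nabla h}$. For $\mu>0$, the hypotheses there give (A$_\ell^n$) for every $n$. For $\mu=0$, they force $H=\beta=0$, and the theorem there reduces to (4).

The bounds in [2] are measured from the origin. We allow a more general *reference pair* $\bar w\in\mathcal W$, $\bar\eta\in\partial g(\bar w)$. Let

$$T\triangleq\operatorname{supp}\bar w,\qquad \omega_k\triangleq\xi_k-|\bar\eta_k|,\qquad r(w)\triangleq\gamma^{-1}\nabla\ell(w)+\bar\eta .$$

We require $|T|<m$ and $\omega_0\triangleq\min_{k\notin T}\omega_k>0$. Since $\omega$ vanishes on $T$, the number $\omega_{\min}\triangleq\min_k\omega_k$ is zero unless $\bar w=0$. Fix $\rho>0$ with $\|r(\bar w)\|\le\rho$, and set

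$$\kappa\triangleq L/\mu,\qquad A\triangleq\zeta+\rho,\qquad \bar t\triangleq\mu\|\bar w\|/\gamma,\qquad s\triangleq|T|+\lceil\kappa A^2/\omega_0^2\rceil .$$

The *zero pair* $\bar w=\bar\eta=0$ is always admissible and gives $\omega=\xi$, as in the introduction. In regression one may instead take $\bar w$ to be the true coefficient vector; see subsection 5.2.

The threshold is expressed through

$$\varphi(t)\triangleq A^2+\big[(\kappa-1)A-(\kappa+1)\omega_{\min}\big]t-\kappa t^2,\qquad \Phi(t)\triangleq\max_{0\le t'\le t}\varphi(t'),$$

with $\Phi(\infty)\triangleq\max_{t\ge0}\varphi(t)$. Dropping nonpositive terms and maximizing the quadratic give

$$\Phi(t)\le A^2+(\kappa-1)At,\qquad \Phi(\infty)\le A^2+\frac{(\kappa-1)^2}{4\kappa}A^2\le\kappa A^2. \tag{7}$$

Finally, let

$$\delta(t)\triangleq\frac{\mu-\gamma H}2-\frac{\beta\mu}t,\qquad \tau\triangleq\inf\{t>0:\delta(t)\ge0\},$$

where $\inf\emptyset=\infty$. The function $\delta$ is nondecreasing, and $\tau=2\beta\mu/(\mu-\gamma H)$ when $\gamma H<\mu$.

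### 3.3. The linearized problems.

The first lemma is a form of a standard inequality [14, Theorem 2.1.12]. We include a proof because the domain is constrained.

**LEMMA 3.1.** *Under* (A$_\ell^n$)*, if $|J|\le n$ and $w,w'\in\mathcal W_J$, then*

$$\Big\|[\nabla\ell(w)-\nabla\ell(w')]_J-\frac{L+\mu}2(w-w')\Big\|\le\frac{L-\mu}2\|w-w'\| .$$

*In particular, $\|[r(w)-r(w')]_J\|\le(L/\gamma)\|w-w'\|$.*

*Proof.* By continuity we may assume that $w$ and $w'$ are interior to $\mathcal W_J$ in $\mathbb R^J$. Both $\ell-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-\ell$ are convex on $\mathcal W_J$. Hence every sufficiently fine mollification of $\ell$ in $\mathbb R^J$ has Hessian eigenvalues in $[\mu,L]$ along the segment $[w',w]$. Integrating the Hessian proves the inequality for the mollified function. Now pass to the limit. ∎

**LEMMA 3.2.** *Assume* (A$_\ell^n$)*. Let $\|v\|\le\zeta$, $T\subseteq J$, and $|J|\le n$. If $w$ minimizes $F_v$ on $\mathcal W_J$ and has support $S$, then*

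$$\|\omega_S\|^2\le\varphi(t),\qquad\text{where }t\triangleq\mu\|w-\bar w\|/\gamma .$$

*Proof.* Put $d\triangleq\mu(w-\bar w)/\gamma$ and $y\triangleq[v-r(w)]_J$. For $k\in J$ we have $y_k=\eta_k-\bar\eta_k$, where $\eta_k$ is the left side of (6). The map on the right side of (6) is monotone, and its value at $\bar w_k$ contains $\bar\eta_k$. Thus $y_kd_k\ge0$.

Because $0\in W_k$, every element of $\mathcal N_{W_k}(w_k)$ has a nonnegative product with $w_k$. For $k\in S$ this gives $|\eta_k|\ge\xi_k$ and hence $|y_k|\ge\omega_k$. Therefore

$$\|y\|\ge\|\omega_S\|,\qquad y^Td\ge\omega_{\min}\|d\|_1\ge\omega_{\min}t. \tag{8}$$

For the second inequality, note that either $\omega_{\min}=0$, or $\bar w=0$ and $d$ has support $S$.

Since $y-v_J=-r(\bar w)_J-[r(w)-r(\bar w)]_J$, Lemma 3.1 yields

$$\Big\|y+\frac{\kappa+1}2d-v_J\Big\|\le\rho+\frac{\kappa-1}2t. \tag{9}$$

It follows that $\|y+\frac{\kappa+1}2d\|\le A+\frac{\kappa-1}2t$. Squaring gives

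$$\|y\|^2+(\kappa+1)\,y^Td+\kappa t^2\le A^2+(\kappa-1)At,$$

and (8) completes the proof. ∎

The next result is auxiliary. It is of the same kind as the LASSO support bounds under the sparse Riesz condition in [8, 21].

**PROPOSITION 3.3.** *Assume* (A$_\ell^n$) *with $n\ge2s$. For every $v$ with $\|v\|\le\zeta$, the function $F_v$ has a unique minimizer $w(v)$ on $\mathcal W$, and $|T\cup\operatorname{supp}w(v)|\le s$.*

*Proof.* For each $J\supseteq T$ with $|J|\le s+1$, strong convexity gives a minimizer of $F_v$ on $\mathcal W_J$. Among these finitely many vectors, let $w$ have the least value, and let $S$ be its support. Lemma 3.2 and (7) give $|S\setminus T|\le\kappa A^2/\omega_0^2$, so $|T\cup S|\le s$. Consequently $w$ minimizes $F_v$ on $\mathcal W_{T\cup S\cup\{k\}}$ for every $k$. Thus (6) holds in all coordinates, and $w$ minimizes $F_v$ on $\mathcal W$.

Now let $w'$ be any minimizer on $\mathcal W$. Adding $\frac\varepsilon2\|\cdot-w'\|^2$ to $\ell$ makes $w'$ the only minimizer. This change does not increase $\kappa$, and it increases $A$ by at most $O(\varepsilon)$. Since cardinalities are integers, the preceding argument applies with the same $s$ for small $\varepsilon>0$. Hence $|T\cup\operatorname{supp}w'|\le s$. Both $w$ and $w'$ therefore lie in some $\mathcal W_J$ with $|J|\le2s$, and strong convexity gives $w=w'$. ∎

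### 3.4. The main theorem.

The estimate (10) below is due to [2]. The second assertion extends its consequence to losses that need not be strongly convex.

**PROPOSITION 3.4.** *Assume* (A$_h^{\rm B}$)*,* (A$_h^{\rm L}$)*, and* (A$_\ell^n$) *with $n\ge2s$. Let $w^*\ne0$ be d-stationary, $t^*\triangleq\mu\|w^*\|/\gamma$, and $i\in\mathcal A(w^*)$. Then*

$$Z^i(w)-Z^i(w^*)\ge\delta(t^*)\|w-w^*\|^2 \tag{10}$$

*for all $w\in\mathcal W$ with $|\operatorname{supp}w\cup\operatorname{supp}w^*|\le n$. If $\delta(t^*)\ge0$, then $w^*$ minimizes $Z^i$ on all of $\mathcal W$. If $\delta(t^*)>0$, it is the only minimizer.*

*Proof.* Let $v=\nabla h_i(w^*)$. For the indicated $w$, (4) and strong convexity give $F_v(w)-F_v(w^*)\ge\frac\mu2\|w-w^*\|^2$. Subtracting $\gamma$ times the inequality in (A$_h^{\rm L}$) gives (10).

For arbitrary $w\in\mathcal W$, let $w'$ be the minimizer of $F_{v'}$ for $v'=\nabla h_i(w)$. By (5) and Proposition 3.3, $Z^i(w')\le Z^i(w)$, with strict inequality unless $w'=w$. Each of $w'$ and $w^*$ has at most $s$ nonzero components, so (10) applies to $w'$. Both remaining assertions follow. ∎

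We can now state the improvement of [2, Theorem 3.2].

**THEOREM 3.5.** *Let $\gamma>0$. Assume* (A$_h^{\rm B}$)*,* (A$_h^{\rm L}$)*, and* (A$_\ell^n$) *with $n\ge2s$. Let $w^*$ be a d-stationary solution of* (3) *with support $S$.*

(a) *Either $w^*$ is a restricted global minimizer, or*

$$\sum_{k\in S}\omega_k^2\le\Phi(\tau+\bar t). \tag{11}$$

(b) *Suppose that $t>0$, $\delta(t)\ge0$, and $\|\omega_S\|^2>\Phi(t+\bar t)$. For every $i\in\mathcal A(w^*)$ and every $w\in\mathcal W$ with $|S\cup\operatorname{supp}w|\le n$,*

$$Z^i(w)-Z^i(w^*)\ge\delta(t)\|w-w^*\|^2 .$$

*If $\delta(t)>0$, then $w^*$ is the unique minimizer of $Z^i$ on $\mathcal W$.*

*Proof.* By (4) and Proposition 3.3, Lemma 3.2 applies to $w^*$ with $J=T\cup S$. In particular, (11) holds if $\tau=\infty$.

If $\|\omega_S\|^2>\Phi(t+\bar t)$ for a finite $t\ge0$, the lemma forces $\mu\|w^*-\bar w\|/\gamma>t+\bar t$. By the triangle inequality, $t^*=\mu\|w^*\|/\gamma>t$. In part (a), take $t=\tau$ to obtain $\delta(t^*)\ge0$. In part (b), we obtain $\delta(t^*)\ge\delta(t)$. Proposition 3.4 gives both conclusions. ∎

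*Remark.* For the zero pair, (11) is (2). To recover the theorem of [2], let $c$ be its free constant, so that $\gamma\ge c\|\nabla\ell(0)\|$ as in the derivation there. Take $\rho=1/c$ and $t=A/\kappa$. Then $\delta(t)$ is exactly the growth modulus $\delta_\gamma(c)$ of [2], while (7) gives $\Phi(t)<2(\zeta+c^{-1})^2$. Part (b) thus gives the same growth inequality with less than half the threshold $4(\zeta+c^{-1})^2$. The larger gain in part (a) arises because [2] also needs $\zeta+c^{-1}\ge\kappa\tau$.

### 3.5. Exactness of the threshold.

When $\tau=0$, the regime is that of [2, Proposition 3.1], in which every d-stationary solution is a restricted global minimizer. We show that in all other cases the threshold (2) cannot be lowered.

We first arrange equality in Lemma 3.1, using the familiar extremal configuration for a matrix with two eigenvalues. Let $t>0$, let $u$ be a unit vector with positive components, and let $y\ge0$. Put

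$$p\triangleq y+\frac{\kappa+1}2tu,\qquad \hat p\triangleq p/\|p\|,\qquad w^\circ\triangleq\gamma tu/\mu .$$

The vectors $u+\hat p$ and $u-\hat p$ are orthogonal. Let $Q$ be a symmetric matrix with

$$Q(u+\hat p)=\mu(u+\hat p),\qquad Q(u-\hat p)=L(u-\hat p). \tag{12}$$

Then $Qu=\frac{L+\mu}2u-\frac{L-\mu}2\hat p$. Since $\|p\|\ge\frac{\kappa+1}2t$, we obtain

$$q\triangleq y+\gamma^{-1}Qw^\circ=p-\frac{\kappa-1}2t\hat p,\qquad \|q\|=\|p\|-\frac{\kappa-1}2t. \tag{13}$$

**THEOREM 3.6.** *Let $0<\mu\le L$, $\gamma,\zeta,\rho>0$, and $H,\beta\ge0$ be such that $\tau>0$. Use the zero pair, and let $\xi\in\mathbb R^m$ be any positive vector with $\|\xi\|^2<\Phi(\tau)$. Then there are a quadratic loss with $\|\nabla\ell(0)\|\le\gamma\rho$ and a single continuously differentiable convex function $h$ such that:*

(a) *all assumptions of subsection* 3.2 *hold on $\mathcal W=\mathbb R^m$, for every $n$;*

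(b) *$Z_\gamma$ has a d-stationary solution of full support that is not a global minimizer.*

*If $L>\mu$, this solution can be taken to be a strict local minimizer.*

*Proof.* Choose $t\in(0,\tau)$ with $\|\xi\|^2<\varphi(t)$. Choose a positive unit vector $u$ so close to a coordinate vector of least weight that

$$\|\xi\|^2+(\kappa+1)t\,\xi^Tu+\kappa t^2<A^2+(\kappa-1)At .$$

With $y=\xi$, this says that $\|p\|<A+\frac{\kappa-1}2t$. Let $\nu\triangleq(u+\hat p)/\|u+\hat p\|$ and $Q\triangleq LI-(L-\mu)\nu\nu^T$. Then (12) holds, and (13) gives $\|q\|<A$.

Because $\delta(t)<0$, there is $R>0$ such that

$$a\triangleq H+\frac{2\beta}{\|w^\circ\|+R}>\frac\mu\gamma .$$

For $\varepsilon>0$, let $\psi$ be the Huber function

$$\psi(x)\triangleq\begin{cases}\frac a2\|x\|^2&\text{if }\|x\|\le\varepsilon/a,\\[2pt] \varepsilon\|x\|-\frac{\varepsilon^2}{2a}&\text{otherwise.}\end{cases}$$

Put $\theta=0$ if $\kappa=1$. Otherwise fix $0<\theta<1-\max\{1/\kappa,\ \mu/(\gamma a)\}$. Define

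$$\ell(w)\triangleq\tfrac12w^TQw-\frac{\gamma\rho}Aq^Tw,\qquad h(w)\triangleq\frac\zeta Aq^Tw+\psi(w-w^\circ)+\theta\varepsilon\,\nu^T(w-w^\circ).$$

The loss has the required properties. For small $\varepsilon$ we have $\|\nabla h\|\le\zeta\|q\|/A+2\varepsilon\le\zeta$.

To verify (A$_h^{\rm L}$), observe that $\psi$ is a concave function of $\|x\|^2$. The tangent inequality for that function gives

$$\psi(x)-\psi(x')-\nabla\psi(x')^T(x-x')\le\tfrac12\min\{a,\varepsilon/\|x'\|\}\,\|x-x'\|^2 ,$$

with $\varepsilon/0=\infty$. Let $x'=w'-w^\circ$. If $\beta=0$ or $\|x'\|\le R$, then $a\le H+2\beta/\|w'\|$. Otherwise $\|w'\|\le(1+\|w^\circ\|/R)\|x'\|$, so $\varepsilon/\|x'\|\le2\beta/\|w'\|$ as soon as $\varepsilon(1+\|w^\circ\|/R)\le2\beta$. This proves (a).

On the positive orthant, with $x=w-w^\circ$, the objective differs by a constant from

$$f(x)\triangleq\tfrac12x^TQx-\gamma\psi(x)-\gamma\theta\varepsilon\,\nu^Tx .$$

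If $\kappa=1$, then $x=0$ is stationary and has second derivative $\mu-\gamma a<0$ along $\nu$. This proves (b) in that case.

If $\kappa>1$, consider $x^\pm\triangleq\pm(1\pm\theta)\gamma\varepsilon\nu/\mu$. Both vectors have norm greater than $\varepsilon/a$, and $w^\circ+x^\pm$ are positive for small $\varepsilon$. Direct computation gives

$$\nabla f(x^\pm)=0,\qquad f(x^\pm)=\frac{\gamma\varepsilon^2}{2a}-\frac{\gamma^2\varepsilon^2(1\pm\theta)^2}{2\mu},\qquad \nabla^2f(x^-)=Q-\frac\mu{1-\theta}(I-\nu\nu^T)\succ0 .$$

Thus $w^\circ+x^-$ is a strict local minimizer whose value exceeds that of $w^\circ+x^+$. ∎

## 4. Locating the supports.

We next ask which index sets can support a stationary solution. Assumption (A$_h^{\rm L}$) is not needed in this section. Let

$$K\triangleq\lfloor\zeta^2/\omega_0^2\rfloor,\qquad\text{and fix }\sigma\text{ with }\ 0<\sigma\le\omega_0-\frac{\zeta}{\sqrt{K+1}} .$$

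Such a $\sigma$ exists by the definition of $K$. Put

$$N\triangleq\Big\lceil\frac{36\kappa^3A^2}{\sigma^2}\Big\rceil,\qquad \lambda\triangleq\frac{\sigma}{2\kappa\lceil\sqrt s\,\rceil},\qquad \Gamma\triangleq600\Big(\frac{\kappa\omega_0}\sigma\Big)^2\Big(1+\frac{4\kappa\zeta}\sigma\Big).$$

Throughout the section we assume (A$_\ell^n$) with $n\ge2s+N$. This is automatic for the strongly convex losses of [2].

At most $K$ components of $v$ are large enough to enter the support of $w(v)$ unaided. Any other component needs a sizable entry of $r$, and we shall see that few such entries are ever encountered. The support can therefore be rebuilt from a short record. This way of counting is in the spirit of Kleitman and Winston [10]. The convergence estimate below adapts the usual proximal gradient analysis to a fully corrective scheme; compare [18].

Fix $v$ with $\|v\|\le\zeta$ and let $U\triangleq T\cup\operatorname{supp}w(v)$, so that $|U|\le s$. Obtain $\tilde v$ by rounding each component of $v_U$ toward zero to a multiple of $\lambda$. Then

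$$\|\tilde v\|\le\zeta,\qquad\|\tilde v-v_U\|\le\sigma/(2\kappa).$$

Let $J_0\triangleq T\cup\{k\in U:|v_k|>\omega_0-\sigma\}$. The choice of $\sigma$ gives $|J_0\setminus T|\le K$. For $k\in U\setminus J_0$, $x\in\mathcal W$, and $v'\in\{v,\tilde v\}$,

$$|v_k'-\gamma^{-1}\partial_k\ell(x)|\le|v_k|+|\bar\eta_k|+|r_k(x)|\le\xi_k-\sigma+|r_k(x)|. \tag{14}$$

For $j=0,1,\dots$ define

$$x^j\triangleq\operatorname*{argmin}_{\mathcal W_{J_j}}F_{\tilde v},\qquad C_j\triangleq\{k\notin J_j:|r_k(x^j)|>\sigma/2\},\qquad J_{j+1}\triangleq J_j\cup(C_j\cap U). \tag{15}$$

Stop at the first index $j_*$ with $J_{j_*+1}=J_{j_*}$, and write $x^*\triangleq x^{j_*}$. Since the sets $J_j$ increase inside $U$, we have $j_*\le s$.

**LEMMA 4.1.** *The procedure ends with $J_{j_*}=U$.*

*Proof.* Let $\hat x$ minimize $F_v$ on $\mathcal W_{J_{j_*}}$. Adding the quadratic growth inequalities at $\hat x$ and $x^*$ gives $\mu\|\hat x-x^*\|\le\gamma\|v_U-\tilde v\|$. By Lemma 3.1, $\|[r(\hat x)-r(x^*)]_U\|\le\sigma/2$.

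The stopping rule now implies $|r_k(\hat x)|\le\sigma$ for all $k\in U\setminus J_{j_*}$. By (14), $\hat x$ satisfies (6) on all of $U$. Hence $\hat x$ is the unique minimizer of $F_v$ on $\mathcal W_U$, namely $w(v)$. It follows that $U\subseteq J_{j_*}$. ∎

**LEMMA 4.2.** *The set $C\triangleq\bigcup_{j\le j_*}C_j$ has fewer than $N$ elements.*

*Proof.* Write $F=F_{\tilde v}$ and $\Delta_j\triangleq F(x^j)-F(x^*)$. For $j<j_*$, let $x^+$ minimize on $\mathcal W_U$ the separable function

$$\widehat F(x)\triangleq\ell(x^j)+\nabla\ell(x^j)^T(x-x^j)+\frac L2\|x-x^j\|^2+\gamma\,[g(x)-\tilde v^Tx].$$

If $k\in U\setminus J_{j+1}$, then $x_k^j=0$ and $|r_k(x^j)|\le\sigma/2$, so (14) gives $x_k^+=0$. Thus $x^+\in\mathcal W_{J_{j+1}}$. On $\mathcal W_U$ we have $F\le\widehat F\le F+\frac{L-\mu}2\|\cdot-x^j\|^2$. Using strong convexity of $F$,

$$\begin{aligned}F(x^{j+1})&\le\widehat F(x^+)\le\widehat F\big(x^j+\kappa^{-1}(x^*-x^j)\big)\\&\le F(x^j)-\frac{\Delta_j}\kappa+\Big[\frac{L-\mu}{2\kappa^2}-\frac\mu{2\kappa}\Big(1-\frac1\kappa\Big)\Big]\|x^*-x^j\|^2 .\end{aligned}$$

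The bracket vanishes, so $\Delta_{j+1}\le(1-1/\kappa)\Delta_j$.

The vector $\gamma[r(\bar w)-\tilde v]$ is a subgradient of $F$ at $\bar w$ and has norm at most $\gamma A$. Strong convexity on $\mathcal W_U$ therefore gives

$$\Delta_0\le F(\bar w)-F(x^*)\le\gamma^2A^2/(2\mu).$$

By Lemma 4.1, $F(x)-F(x^*)\ge\frac\mu2\|x-x^*\|^2$ on $\mathcal W_U$. Consequently

$$\|x^*-\bar w\|\le\frac{\gamma A}\mu,\qquad\sum_{j\le j_*}\|x^j-x^*\|^2\le\frac{2\kappa\Delta_0}\mu\le\frac{\kappa\gamma^2A^2}{\mu^2}. \tag{16}$$

Suppose that $C$ has a subset $D$ of $N$ elements. For each $k\in D$,

$$\frac\sigma2<|r_k(\bar w)|+|r_k(x^*)-r_k(\bar w)|+\Big(\sum_{j\le j_*}|r_k(x^j)-r_k(x^*)|^2\Big)^{1/2}.$$

Take Euclidean norms over $D$, apply Lemma 3.1 with $J=U\cup D$, and use (16). This gives

$$\frac\sigma2\sqrt N<\rho+\kappa A+\kappa^{3/2}A\le3\kappa^{3/2}A,$$

contrary to the definition of $N$. ∎

The procedure (15) uses the unknown set $U$. By the last lemma, however, it asks fewer than $N$ membership questions about that set.

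**THEOREM 4.3.** *Assume* (A$_\ell^n$) *with $n\ge2s+N$. There is a family $\mathcal L$ of index sets, each of cardinality at most $s$, with*

$$|\mathcal L|\le(m+1)^K\,\Gamma^s,$$

*such that the following hold simultaneously for all $h$ satisfying* (A$_h^{\rm B}$)*.*

(a) *For every d-stationary solution $w^*$ of* (3)*, $T\cup\operatorname{supp}w^*\in\mathcal L$.*

(b) *The minimum in* (3) *is attained, and $\displaystyle\min_{\mathcal W}Z_\gamma=\min_{U\in\mathcal L}\ \min_{\mathcal W_U}Z_\gamma$.*

*Given the reference pair and the constants, $\mathcal L$ can be generated by solving at most $(s+1)(m+1)^K\Gamma^s$ strongly convex programs in at most $s$ variables, with one evaluation of $\nabla\ell$ after each.*

*Proof.* Order the elements of $C$ by first appearance in the sets $C_j$. Order those of $U$ by first appearance in the sets $J_j$. In both cases break ties by index. Record:

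1. the set $J_0\setminus T$, which has at most $K$ elements;
2. the positions in $C$ occupied by elements of $U$, which form a subset of $\{1,\dots,N\}$ with at most $s$ elements;
3. the integers $\tilde v_k/\lambda$ for $k\in U$, in order, padded with zeros to a vector $z\in\mathbb Z^s$.

We have $\|z\|_1\le\sqrt s\,\zeta/\lambda\le4\kappa\zeta s/\sigma$.

The record determines $U$. Item 1 gives $J_0$. Once $J_0,\dots,J_j$ are known, item 3 gives $\tilde v_{J_j}$, which determines $x^j$ and $C_j$. Item 2 then gives $C_j\cap U$ and hence $J_{j+1}$. By Lemma 4.1 the process ends at $U$.

Run this reconstruction on every record with the stated size bounds, and discard a run if its index set grows beyond $s$ elements. Let $\mathcal L$ consist of the outputs. Then $\mathcal L$ contains $T\cup\operatorname{supp}w(v)$ whenever $\|v\|\le\zeta$. Together with (4), this proves (a).

There are at most $(m+1)^K$ choices for item 1. The numbers of choices for items 2 and 3 are at most

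$$\binom{N+s}s\le\big[\mathrm e(1+N/s)\big]^s\qquad\text{and}\qquad 2^s\binom{\lfloor4\kappa\zeta s/\sigma\rfloor+s}s\le\big[2\mathrm e(1+4\kappa\zeta/\sigma)\big]^s .$$

Since $s\ge\max\{1,\kappa A^2/\omega_0^2\}$ and $\sigma\le\omega_0$, we have $1+N/s\le38(\kappa\omega_0/\sigma)^2$. As $76\mathrm e^2<600$, there are at most $(m+1)^K\Gamma^s$ records. Each run solves at most $s+1$ programs.

For (b), let $w\in\mathcal W$, $i\in\mathcal A(w)$, and $v=\nabla h_i(w)$. By (5),

$$Z_\gamma(w(v))\le Z^i(w(v))\le Z^i(w)=Z_\gamma(w).$$

It thus suffices to minimize over the sets $\mathcal W_U$ with $U\in\mathcal L$. On each of them $Z_\gamma$ is continuous and coercive, because $\ell$ is strongly convex there and $h(w)\le h(0)+\zeta\|w\|$. ∎

For the zero pair, the exponent is $K=\lfloor\zeta^2/\xi_{\min}^2\rfloor$ and depends on the sparsity function alone. The loss and $\gamma$ affect only the factor $\Gamma^s$, through $\kappa$ and $\rho$.

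## 5. Application to exact sparsity functions.

In this section $\xi=\mathbf 1$. We use the zero pair unless stated otherwise.

### 5.1. The $K$-sparsity function.

Let $h(w)$ be the sum of the $K$ largest numbers among $|w_1|,\dots,|w_m|$. It is a maximum of linear functions with gradients of norm $\zeta=\sqrt K$, so the exponent in Theorem 4.3 is this same $K$.

That exponent cannot be reduced. Take $\mathcal W=\mathbb R^m$ with $m>\rho^2$, and let $\ell(w)=\frac12\|w-\gamma b\|^2$ with $b=\rho\mathbf 1/\sqrt m$. If $|S|=K$, then near $\gamma b_S$ the penalty equals $\sum_{k\notin S}|w_k|$. Since every $b_k<1$, the vector $\gamma b_S$ is a strict local minimizer. Hence $\binom mK$ supports occur, while $\kappa=1$, $\rho$, and $\zeta$ do not change with $m$.

### 5.2. The $\ell_1-\ell_2$ function.

Let $h(w)=\|w\|$, regarded as a single piece. Restricted global minimizers are then global minimizers. We have $\zeta=1$ and $K=1$. The inequality $2\|w\|\|w'\|\le\|w\|^2+\|w'\|^2$ gives (A$_h^{\rm L}$) with $H=0$ and $\beta=1/2$, so $\tau=1$.

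Theorem 3.6 allows $h$ to vary. For this particular $h$ the exact threshold is

$$\Psi\triangleq\max\Big\{(1+\rho)^2,\ \ 1+\max_{0\le t\le1}(\rho-t)(\rho+\kappa t)\Big\}.$$

**THEOREM 5.1.** *Let $g-h=\|\cdot\|_1-\|\cdot\|_2$.*

(a) *Assume* (A$_\ell^n$) *with $n\ge2s$ and $\|\nabla\ell(0)\|\le\gamma\rho$. Every d-stationary solution with at least $\Psi$ nonzero components is a global minimizer on $\mathcal W$.*

(b) *Let $0<\mu\le L$, $\gamma,\rho>0$, and $3\le m<\Psi$. There is a quadratic loss on $\mathbb R^m$ satisfying these assumptions for which some d-stationary solution has $m$ nonzero components and is not a global minimizer.*

*Proof.* (a) Let $w^*$ be d-stationary but not globally optimal, with support $S$. We show that $|S|<\Psi$. Since $\Psi>1$, we may assume $|S|\ge2$. By Proposition 3.4, $t\triangleq\mu\|w^*\|/\gamma$ lies in $(0,1)$. Put $u\triangleq w^*/\|w^*\|$ and $\alpha\triangleq\frac{\kappa+1}2t-1$. With $J=S$, $v=u$, and $d=tu$, inequalities (8) and (9) give

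$$\|y\|^2\ge|S|,\qquad y^Tu\ge\|u\|_1>1,\qquad\|y+\alpha u\|\le\rho+\frac{\kappa-1}2t .$$

If $\alpha\le0$, the triangle inequality gives $\sqrt{|S|}\le\rho+1-t<1+\rho$. If $\alpha>0$, squaring gives

$$|S|-1<\Big(\rho+\frac{\kappa-1}2t\Big)^2-(1+\alpha)^2=(\rho-t)(\rho+\kappa t).$$

In both cases $|S|<\Psi$.

(b) There are $t\in(0,1)$ and a positive unit vector $u$ such that

$$\Big\|\mathbf 1-u+\frac{\kappa+1}2tu\Big\|<\rho+\frac{\kappa-1}2t .$$

Indeed, if $m<(1+\rho)^2$, take $u=\mathbf 1/\sqrt m$ and $t$ small. Otherwise choose $t$ with $m<1+(\rho-t)(\rho+\kappa t)$ and take $u$ close to a coordinate vector.

Apply (12) and (13) with $y=\mathbf 1-u$, letting $Q$ act as $\mu I$ on the orthogonal complement of $u-\hat p$. Then $\|q\|<\rho$. For $\ell(w)=\frac12w^TQw-\gamma q^Tw$,

$$\nabla Z_\gamma(w^\circ)=Qw^\circ-\gamma q+\gamma(\mathbf 1-u)=0 .$$

Since $m\ge3$, some unit vector is orthogonal to both $u$ and $\hat p$. The second derivative of $Z_\gamma$ at $w^\circ$ in that direction is $\mu-\mu/t<0$. ∎

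For $\kappa=100$ and $\rho=10$ we get $\Psi=991$. The largest possible support of a nonglobal d-stationary solution is therefore exactly 990, whereas [2, Theorem 5.2] gives 160,000. The same construction with $t=4.95$ produces stationary solutions with up to 2551 nonzero components, so part (a) is not vacuous.

*Remark.* A nonzero reference pair is useful in regression. Suppose that the true vector $\bar w\ne0$ satisfies $4\|\nabla\ell(\bar w)\|_\infty\le\gamma$, and take $\bar\eta_k=-\partial_k\ell(\bar w)/\gamma$ for $k\notin T$. Then $\omega_0\ge3/4$ and $K=1$, and we may use $\rho=\frac54\sqrt{|T|}$ and $\sigma=1/25$. Theorem 4.3 needs (A$_\ell^n$) only for an order $n=O(\kappa^3|T|)$. It shows that the d-stationary solutions have at most $m\,(2\kappa)^{O(\kappa|T|)}$ distinct supports, whatever the magnitude of $\bar w$.

### 5.3. Global minimization with the $\ell_1-\ell_2$ function.

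Let $\kappa$ and $\rho$ be positive integers. Consider rational data $Q,b,\gamma,\chi$, where $Q$ is positive definite with condition number at most $\kappa$, $\gamma>0$, and $\|b\|\le\gamma\rho$. We wish to decide whether

$$\min_{w\in\mathbb R^m}\Big\{\tfrac12w^TQw-b^Tw+\gamma(\|w\|_1-\|w\|_2)\Big\}<\chi. \tag{17}$$

We use four published results.

- Convex quadratic programs with rational data can be solved exactly in polynomial time [11].
- Feasibility of a system of a fixed number of rational polynomial equations and inequalities, of fixed degree and in $d$ real variables, can be decided in time $2^{O(d)}$ times a polynomial in the input length [17].
- For a graph with adjacency matrix $B$, the minimum of $x^T(I+B)x$ on the unit simplex is the reciprocal of the independence number [13]. We use this in the copositive form of [5].
- Under the exponential time hypothesis (ETH), the independence number of an $m$-vertex graph cannot be computed in time $2^{o(m)}$ [9].

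**THEOREM 5.2.** (a) *Problem* (17) *can be decided in time $(2\kappa)^{O(\kappa\rho^2)}$ times a polynomial of fixed degree in the input length.*

(b) *Under ETH, it cannot be decided in time $2^{o(\rho^2)}$ times a polynomial in the input length, even for $\kappa=2$.*

*Proof.* (a) Apply Theorem 4.3 with $K=1$, $\sigma=1/4$, and $s=\kappa(1+\rho)^2$. Then $\Gamma=O(\kappa^3)$. After the variables are split into positive and negative parts, the programs in (15) are rational convex quadratic programs. Hence $\mathcal L$ can be generated within the stated time.

For each $U\in\mathcal L$ and each of the at most $2^s$ sign patterns on $U$, substitute $w_k=\pm x_k^2$ for $k\in U$ and $w_k=0$ elsewhere. Test the system

$$x_0^4=\sum_{k\in U}x_k^4,\qquad\tfrac12w^TQw-b^Tw+\gamma\Big(\sum_{k\in U}x_k^2-x_0^2\Big)<\chi .$$

It involves two polynomials of degree at most four in at most $s+1$ variables. By Theorem 4.3(b), (17) holds exactly when one of these systems is feasible.

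(b) Given a graph on $m$ vertices and an integer $1\le k\le m$, let

$$Q\triangleq I+\frac{k(I+B)-\mathbf 1\mathbf 1^T}{3m^2},\qquad b=\mathbf 1,\qquad\gamma=1,\qquad\rho=\lceil\sqrt m\,\rceil .$$

Then $\|Q-I\|\le1/3$, so the condition number is at most 2. Writing $w=w^+-w^-$, the objective is

$$Z(w)=\tfrac12w^TQw-\|w\|+2\|w^-\|_1 .$$

If $\|w\|>3$, then $Z(w)>0=Z(0)$. If $\|w\|\le3$, then

$$Z(w)-Z(|w|)=2\|w^-\|_1-2(w^+)^T(Q-I)w^-\ge0 .$$

The minimum is therefore attained on the nonnegative orthant. It equals $-1/(2\lambda_*)$, where $\lambda_*\triangleq\min\{u^TQu:u\ge0,\ \|u\|=1\}$. By [13], $\lambda_*<1$ exactly when the independence number exceeds $k$. Thus (17) with $\chi=-1/2$ decides that question. Since $\rho^2=O(m)$, the assertion follows. ∎

## 6. Concluding remarks and open questions.

For the class of problems in [2], Theorems 3.5 and 3.6 determine how large the support of a d-stationary solution must be to certify restricted global optimality. Theorem 4.3 confines all stationary solutions to a list of supports whose size has the optimal exponent in $m$. For the $\ell_1-\ell_2$ function with a quadratic loss and any fixed $\kappa\ge2$, the resulting factor $2^{O(\rho^2)}$ in the cost of global minimization is optimal under ETH, up to the constant in the exponent.

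Several questions remain. Exactness of (11) has been proved only for the zero pair, and we have not optimized the order $n$ or the dependence of $\Gamma^s$ on $\kappa$. In addition, for separable surrogates such as SCAD and MCP the constant $\zeta$ grows like $\sqrt m$. Bounds expressed through $\zeta$, both here and in [2], then say little about sparsity. It would be useful to have a version of Theorem 4.3 that involves only the slopes of $h$ on sparse vectors.
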